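# One Surrogate for Every Cardinality: The Optimal Top-$k$ Consistency Exponent Is $2/3$

Claude

*Autonomous unpublished manuscript*

## Abstract

Cardinality-aware prediction trains one scoring function and decides afterwards how many labels to return. A single surrogate loss must then control the top-$k$ error for every $k$. We determine how good such simultaneous $\mathcal H$-consistency bounds can be. Losses are normalized by their Bayes risk at the uniform distribution, which is $\log n$ for the logistic loss on $n$ classes.

We construct a smooth convex loss with Bayes risk at most $2\log n$, computable in time $O(n\log n)$, for which a surrogate excess error $\epsilon$ implies a top-$k$ excess error of at most $\min\{2k\epsilon,\,3\epsilon^{2/3}\}$ for all $k$. This improves on the $O(k\sqrt\epsilon)$ bounds of Mao, Mohri and Zhong, and on the bound $\sqrt{2\epsilon}$ given by Pinsker's inequality. We prove that both terms are optimal among all surrogates, convex or not, in any dimension and with any decoder. In particular, a bound $\epsilon^\beta$ with $\beta>2/3$ requires a Bayes risk of order $n^{3-2/\beta}$. More generally, we characterize, up to absolute constants, all families of bounds that one surrogate can satisfy for the cardinalities $k\le n/2$.

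## 1 Introduction

A top-$k$ classifier returns $k$ labels and succeeds when the true label is among them. The value of $k$ is often unknown at training time. The same model may be evaluated at several cardinalities, and in the cardinality-aware framework of Mao, Mohri and Zhong (2024a) and Cortes et al. (2024), a second model selects $k$ for each input. The training loss should therefore be a good surrogate for all top-$k$ losses at once.

Mao et al. (2024a) express this property through $\mathcal H$-consistency bounds (Awasthi et al., 2022). For the logistic loss, they show that a surrogate error $\epsilon$ gives a top-$k$ error of at most about $k\sqrt{2\epsilon}$. Pinsker's inequality removes the factor $k$. Square-root bounds are also known for order-preserving ranking surrogates (Calauzènes et al., 2013). The square root cannot be improved for smooth, locally strongly convex losses (Frongillo and Waggoner, 2021; Mao et al., 2024b), nor for estimating the class probabilities with a broad class of proper losses (Bao and Takatsu, 2025).

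For one fixed target, linear bounds are available. They hold for consistent polyhedral losses (Frongillo and Waggoner, 2021), such as the top-$k$ surrogate of Thilagar et al. (2022), and for certain smooth convex losses (Cao et al., 2025; Mohri and Zhong, 2026). However, these results concern one target at a time, and their constants can grow with the number of classes. Can one loss beat the square root for all $k$, with a constant free of $k$ and $n$? Must a linear bound contain the factor $k$? Which combinations of bounds for different cardinalities are possible?

We answer these three questions. Multiplying a loss by a large constant improves its bounds artificially, so a normalization is needed, as stressed by Osokin et al. (2017). We use the *scale* of a loss, which is essentially its Bayes risk at the uniform distribution (Section 2).

In Section 3, we introduce the *harmonic logistic loss*. It has the Lipschitz and smoothness bounds of the logistic loss and at most twice its scale. It satisfies the bound $\min\{2k\epsilon,3\epsilon^{2/3}\}$ when predictions are made by sorting the scores. In Section 4, we prove a Kraft-type inequality for all surrogates, which shows that this bound is optimal. In Section 5, we find the least scale needed for an arbitrary family of bounds. Some special cases follow.

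| Bound required for all $k\le n/2$ | Least possible scale |
|---|---|
| $\epsilon^\beta$, with $0<\beta\le 2/3$ | $\Theta(\log n)$ |
| $\epsilon^\beta$, with $2/3<\beta\le 1$ | $\Theta(n^{3-2/\beta})$ |
| $k\epsilon$ | $\Theta(\log n)$ |
| $k^\alpha\epsilon$, with $0\le\alpha<1$ | $\Theta(n^{1-\alpha})$ |

Our losses are Fenchel–Young losses (Blondel et al., 2020a) of the convolutional type introduced by Cao et al. (2025). From that work we take the idea of adding a polyhedral Bayes risk to an entropy, and the resulting split of the regret into two terms. The rank weights $1/j$ come from the ranking literature (Usunier et al., 2009; Weston et al., 2011). The new point in the upper bound is that the two terms are small on different configurations, so their sum has a better exponent than either one. The lower bound starts from a standard two-point Jensen argument (see Bartlett et al., 2006; Bao and Takatsu, 2025). The exponent has a combinatorial analogue: the longest chain of partitions of $N$ in the majorization order has length $\Theta(N^{3/2})$ (Greene and Kleitman, 1986).

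## 2 Preliminaries

Let $\mathcal X$ be the input space and $[n]=\{1,\dots,n\}$ the label set, with $n\ge2$. Let $\Delta$ be the probability simplex, with vertices $e_y$. For $v\in\mathbb R^n$, write $v(A)=\sum_{y\in A}v_y$ and $T_k(v)=\max_{|A|=k}v(A)$. Logarithms are natural.

A *surrogate* consists of an arbitrary output set $\mathcal U$, a loss $\ell\colon\mathcal U\times[n]\to[0,\infty)$, and a *decoder*. The decoder assigns to each $u\in\mathcal U$ and each $k$ a set $S_k(u)$ of $k$ labels, possibly at random. The top-$k$ loss is $\ell_k(u,y)=\Pr[y\notin S_k(u)]$. When $\mathcal U\subseteq\mathbb R^n$, the *sorting decoder* returns the labels of the $k$ largest scores, with any rule for ties.

For $p\in\Delta$, the Bayes risk and the two conditional regrets are
$$
H_\ell(p)=\inf_{u\in\mathcal U}\sum_y p_y\ell(u,y),
$$
$$
R_\ell(u,p)=\sum_y p_y\ell(u,y)-H_\ell(p),\qquad
R_k(u,p)=T_k(p)-\mathbb E\big[p(S_k(u))\big].
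$$

Let $\mathcal H$ be a set of hypotheses $h\colon\mathcal X\to\mathcal U$ with $\{h(x):h\in\mathcal H\}=\mathcal U$ for every $x$. The symmetric and complete sets of Mao et al. (2024a) have this property, with $\mathcal U=\mathbb R^n$. Given a distribution with conditional probabilities $p(x)$, put
$$
\epsilon_\ell(h)=\mathbb E_x\big[R_\ell(h(x),p(x))\big],\qquad
\epsilon_k(h)=\mathbb E_x\big[R_k(h(x),p(x))\big].
$$
These are the quantities compared by an $\mathcal H$-consistency bound. Indeed, let $\mathcal E_\ell(h)$ be the expected loss, $\mathcal E^*_\ell(\mathcal H)$ its infimum over $\mathcal H$, and $\mathcal M_\ell(\mathcal H)=\mathcal E^*_\ell(\mathcal H)-\mathbb E_x[H_\ell(p(x))]\ge0$ the minimizability gap. Then
$$
\epsilon_\ell(h)=\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H).
$$
The same identity relates $\epsilon_k$ to $\ell_k$ whenever every $k$-set is the decoding of some output, as it is for sorting.

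**Definition 1.** A *profile* is a family $\psi=(\psi_k)$ of convex functions $\psi_k\colon[0,1]\to[0,\infty)$ with $\psi_k(0)=0$. A surrogate *admits* $\psi$ if $\psi_k(R_k(u,p))\le R_\ell(u,p)$ for all $k$, $u$ and $p$.

Equivalently, $\psi_k(\epsilon_k(h))\le\epsilon_\ell(h)$ for all $k$, all $h\in\mathcal H$ and all distributions. One direction is Jensen's inequality, and the other follows from distributions supported on one input. Each $\psi_k$ is non-decreasing, and $\psi_k\equiv0$ places no requirement on cardinality $k$.

**Definition 2.** The *scale* of a surrogate is
$$
B(\ell)=H_\ell\big(\tfrac1n,\dots,\tfrac1n\big)-\frac1n\sum_y H_\ell(e_y).
$$

The scale is the excess surrogate error of the best constant predictor on a balanced, noise-free problem. It equals $\log n$ for the logistic loss. It is also controlled by the quantities that enter optimization and generalization bounds. If each $\ell(\cdot,y)$ is $L$-Lipschitz for some norm and comes within $1$ of its infimum on the ball of radius $D$ about the origin, then evaluating at the origin gives $B(\ell)\le LD+1$.

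We will use the following description of the top-$k$ regret, proved in Appendix A.

**Lemma 3.** *Let $p\in\Delta$ and $|S|=k$. There are distinct labels $a_1,\dots,a_m\in S$ and $b_1,\dots,b_m\notin S$, with $0\le m\le k$, such that*
$$
p_{a_1}\le\dots\le p_{a_m}\le p_{b_m}\le\dots\le p_{b_1},\qquad p_{a_i}\le 1/k,
$$
*and the gaps $d_i=p_{b_i}-p_{a_i}$ sum to $T_k(p)-p(S)$. In particular, $d_1\ge\dots\ge d_m\ge0$.*

## 3 $\mathcal H$-Consistency Bounds for the Harmonic Logistic Loss

### 3.1 Definition and computation

Let $w_i=\sum_{j=i}^{n-1}1/j$ for $i\in[n]$, so that $w_n=0$. Let $\Pi$ be the convex hull of all permutations of the vector $w$. The *harmonic logistic loss* of a score vector $s\in\mathbb R^n$ is
$$
\ell_{\rm hl}(s,y)=\min_{z\in\Pi}\ \log\sum_{y'}e^{s_{y'}-z_{y'}}\;-\;s_y+w_1. \tag{1}
$$

**Proposition 4.** *The loss $\ell_{\rm hl}$ is non-negative and convex in $s$, and $B(\ell_{\rm hl})\le2\log n$. Its gradient is $q(s)-e_y$, where $q(s)\in\Delta$ and $\|q(s)-q(s')\|_1\le\|s-s'\|_\infty$. The loss and its gradient can be computed in $O(n\log n)$ operations.*

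The proof is in Appendix B.1. To evaluate the minimum in (1), one sorts the scores, subtracts $w$, applies isotonic regression, and takes the log-sum-exp of the result.

### 3.2 A bound with exponent $2/3$

**Theorem 5.** *With the sorting decoder, $\ell_{\rm hl}$ admits the profile*
$$
\psi^{\rm hl}_k(t)=\max\Big\{\frac{t}{2k},\ \frac{t^{3/2}}{\sqrt{18}}\Big\},\qquad 1\le k\le n.
$$
*Hence, for a symmetric and complete $\mathcal H$, every distribution, every $h\in\mathcal H$ and every $k$,*
$$
\mathcal E_{\ell_k}(h)-\mathcal E^*_{\ell_k}(\mathcal H)+\mathcal M_{\ell_k}(\mathcal H)\ \le\ \min\big\{2k\epsilon,\ 3\epsilon^{2/3}\big\},
$$
*where $\epsilon=\mathcal E_{\ell_{\rm hl}}(h)-\mathcal E^*_{\ell_{\rm hl}}(\mathcal H)+\mathcal M_{\ell_{\rm hl}}(\mathcal H)$.*

When the surrogate minimizability gap is zero, this compares the two estimation errors directly.

The proof is in Appendix B.2. To see where the exponent comes from, suppose that a top-$k$ regret $t$ is spread evenly over $r$ misplaced pairs of labels, with probabilities of order $1/k$. The entropy term of the surrogate regret is then at least of order $kt^2/r$, which is large when few labels are misplaced. The rank term is at least of order $rt/k$, since about $r$ neighboring cardinalities also incur regret. The product of these two quantities is $t^3$, whatever the value of $r$.

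### 3.3 Instance-dependent cardinalities

The pointwise bound $R_k\le3R_{\ell_{\rm hl}}^{2/3}$ does not involve $k$, so $k$ may depend on $x$. Consider the cardinality-aware loss $\ell_k+\lambda\,\mathcal C(k)$, with $k$ chosen from a set $\mathcal K$. Use the Bayes-optimal cardinality at each $x$, together with the ranking given by $h$. By Jensen's inequality, this predictor is within $3\,\epsilon_{\ell_{\rm hl}}(h)^{2/3}$ of the Bayes error over all set predictors with sizes in $\mathcal K$. The best selector for $h$ does at least as well, for every $\mathcal K$, $\lambda$ and $\mathcal C$.

## 4 Lower Bounds for Arbitrary Surrogate Losses

### 4.1 A Kraft-type inequality

The next theorem shows that the bounds for different cardinalities draw on a common budget. It makes no assumption of convexity, continuity or symmetry on the surrogate.

**Theorem 6.** *If a surrogate $\ell$ admits the profile $\psi$, then for every $t\in(0,1/8]$,*
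$$
\sum_{k\le n/2}\frac{\psi_k(t)}{t+6k\,t^{3/2}}\ \le\ 8B(\ell).
$$

The proof, in Appendix C, uses a conditional distribution shaped like a staircase. A bound for cardinality $k$ forces a jump at rank $k$ in a subgradient of the symmetrized negative Bayes risk, and the scale limits the sum of these jumps.

Since $t+6kt^{3/2}\le28k\,\psi_k^{\rm hl}(t)$, Theorem 6 gives
$$
\sum_{k\le n/2}\frac1k\cdot\frac{\psi_k(t)}{\psi_k^{\rm hl}(t)}\ \le\ 224\,B(\ell).
$$
The weights $1/k$ sum to $\Theta(\log n)$. Thus, at every accuracy $t\le1/8$, a surrogate of scale $O(\log n)$ improves on Theorem 5 by at most a constant factor on this weighted average over $k$. An average is unavoidable, because any one cardinality can be given a linear bound at constant scale (Corollary 10).

**Corollary 7.** *Let $n\ge3$ and let $\ell$ be any surrogate. Each hypothesis below is assumed for all $k\le n/2$, and in (b) and (c) for all $h\in\mathcal H$ and all distributions.*

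*(a) If $\ell$ admits a profile with $\psi_k=\varphi$, then for all $t\in(0,1/8]$,*
$$
\varphi(t)\le\frac{48\,B(\ell)\,t^{3/2}}{\log(1+n\sqrt t/2)}.
$$

*(b) If $\epsilon_k(h)\le C\,\epsilon_\ell(h)^\beta$ with $0<\beta\le1$, then $C\,(120B(\ell))^\beta\ge n^{3\beta-2}$.*

*(c) If $\epsilon_k(h)\le C_k\,\epsilon_\ell(h)$, then $\sum_{k\le n/2}1/C_k\le8B(\ell)$.*

By (b), the exponent $2/3$ remains optimal even if both the constant and the scale may grow as $n^{o(1)}$. By (c), the factor $k$ in the linear bound cannot be replaced by $o(k)$ at logarithmic scale.

### 4.2 Earlier linear bounds

Mao et al. (2024a) also state linear bounds: $k\epsilon$ for the constrained hinge and $\rho$-margin losses, and $kn\epsilon$ for the mean absolute error. The $\rho$-margin loss has scale $1-1/n$, so its stated bound would contradict Corollary 7(c) for large $n$.

These three statements already fail for $n=3$ and $k=2$. Take $p=(0.6,0.3,0.1)$, $s=(2,-1,-1)$ and $\rho=1$. Their tie rule selects $\{1,3\}$, which has top-$2$ regret $0.2$. Under the constraint $\sum_y s_y=0$, the conditional errors of the two constrained losses satisfy
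$$
\sum_y(1-p_y)(1+s_y)_+\ge0.4\sum_y(1+s_y)=1.2,
\qquad
\sum_y(1-p_y)\min\{(1+s_y)_+,1\}\ge0.4,
$$
the second because some score is non-negative. Our $s$ attains both values, so both surrogate regrets are zero. For the mean absolute error, the regret of $cs$ tends to zero as $c\to\infty$, while the predicted set does not change. Theorem 5 shows that a different loss does achieve a bound of order $k\epsilon$.

## 5 Characterization of Achievable Bounds

We now allow an arbitrary requirement at each cardinality $k\le n/2$. Let $K$ range over the powers of two $1,2,4,\dots$ that are at most $n/2$. Define the *octave* $O_K$ and the *window* $I(k,r)$ by
$$
O_K=\{k: K\le k<2K,\ k\le n/2\},\qquad I(k,r)=\{j\in\mathbb Z:|j-k|<r\}.
$$
For $k\in O_K$ and $r\in[K]$, the window is contained in $[n-1]$.

**Definition 8.** A *$K$-packing* is a finite family of triples $(k_i,r_i,t_i)$, with $k_i\in O_K$, $r_i\in[K]$ and $t_i>0$, such that the windows $I(k_i,r_i)$ are pairwise disjoint and
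$$
\sum_i\frac{t_i}{r_i}\le\frac1{8K}.
$$
Its *value* for a profile $\psi$ is $\sum_i\psi_{k_i}(t_i)/t_i$. Let $Q_K(\psi)$ be the supremum of the values of $K$-packings, and let $Q(\psi)=\sum_KQ_K(\psi)$.

A $K$-packing has at most $K$ triples, each with $t_i\le1/8$. Since $\psi_k(t)/t\le\psi_k(1)$, the number $Q(\psi)$ is finite.

**Theorem 9.** *Let $\psi=(\psi_k)_{k\le n/2}$ be any profile.*

*(a) Every surrogate that admits $\psi$ has scale at least $Q(\psi)/8$.*

*(b) Some surrogate of scale at most $2Q(\psi)$ admits the profile $t\mapsto\psi_k(t/20)$. Its loss is convex on $\mathbb R^n$ and has a Lipschitz gradient. Its decoder sorts an estimate of the class probabilities and breaks ties by a randomized rule.*

The proof is in Appendix D.1. Up to these constants, and with randomized tie-breaking, smooth convex losses therefore achieve everything that arbitrary surrogates can. Evaluating $Q$ gives the following result (Appendix D.2).

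**Corollary 10.** *Consider surrogates satisfying the stated bound for all $k\le n/2$, all $h\in\mathcal H$ and all distributions.*

*(a) For the bounds $\epsilon_k\le C_k\,\epsilon_\ell$, with $C_k\in(0,\infty]$, the least scale lies between $\frac18\sum_k1/C_k$ and $40\sum_k1/C_k$. Here $C_k=\infty$ means no requirement.*

*(b) Fix $\alpha\ge0$ and $0<\beta\le1$, and put $\kappa=\big((3\beta-2)_+-\alpha\big)/\beta$. For the bounds $\epsilon_k\le k^\alpha\epsilon_\ell^{\,\beta}$, the least scale is $\Theta(1)$ if $\kappa<0$, $\Theta(\log n)$ if $\kappa=0$, and $\Theta(n^\kappa)$ if $\kappa>0$. The implied constants depend only on $\alpha$ and $\beta$.*

## 6 Conclusion

At the scale of the logistic loss, the best exponent that one surrogate can guarantee for all top-$k$ losses, with a constant free of $k$ and $n$, is $2/3$. A linear bound requires a factor of order $k$. One smooth convex loss attains both, and the quantity $Q$ describes all other trade-offs for $k\le n/2$.

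The general construction in Theorem 9 uses random tie-breaking, which Theorem 5 does not need. We have not characterized the profiles achievable by convex losses with deterministic decoders. Our results also leave open how the minimizability gaps of the different losses compare on a restricted hypothesis set.

## Appendix A. Proof of Lemma 3

Let $A$ consist of $k$ most probable labels. List $S\setminus A$ as $a_1,\dots,a_m$ in increasing order of probability, and $A\setminus S$ as $b_1,\dots,b_m$ in decreasing order. Every label outside $A$ has probability at most $\min_{y\in A}p_y\le1/k$. Finally, $\sum_id_i=p(A)-p(S)$. ∎

## Appendix B. Proofs for the harmonic logistic loss

### B.1 Proof of Proposition 4

Let $\mathrm{Ent}$ denote the Shannon entropy. By the rearrangement inequality,
$$
F(p):=\max_{z\in\Pi}\langle z,p\rangle=\sum_{j=1}^{n-1}\frac{T_j(p)}j.
$$
Fix $s$, let $z$ attain the minimum in (1), and let $q=\mathrm{softmax}(s-z)$. The first-order condition for this convex minimization, which is necessary and sufficient, is
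$$
\langle z,q\rangle=F(q). \tag{2}
$$
We have $\ell_{\rm hl}(s,y)=-\log q_y+w_1-z_y\ge0$. Hence
$$
\sum_yp_y\ell_{\rm hl}(s,y)=\big[\mathrm{Ent}(p)+w_1-F(p)\big]+\mathrm{KL}(p\|q)+\big[F(p)-\langle z,p\rangle\big]. \tag{3}
$$
The last two terms are non-negative. For strictly positive $p$, they vanish at $s=\log p+z$, where $z$ maximizes $\langle\cdot,p\rangle$ over $\Pi$. For general $p$, apply this choice to $(1-\eta)p+\eta\mathbf 1/n$, which has the same maximizers $z$, and let $\eta\to0$. Thus the first bracket in (3) is the Bayes risk, and
$$
R_{\ell_{\rm hl}}(s,p)=\mathrm{KL}(p\|q)+F(p)-\langle z,p\rangle. \tag{4}
$$
The Bayes risk is zero at each $e_y$. At the uniform distribution it is
$$
\log n+\sum_{j=1}^{n-1}\Big(\frac1j-\frac1n\Big)=\log n+\sum_{j=2}^n\frac1j\le2\log n.
$$

By (2) and (3), the minimum in (1) equals $\max_{p\in\Delta}\{\langle s,p\rangle+\mathrm{Ent}(p)-F(p)\}$, attained at $p=q$. It is therefore the convex conjugate of $F-\mathrm{Ent}$, which is $1$-strongly convex on $\Delta$ for $\|\cdot\|_1$. By the duality between strong convexity and smoothness, this conjugate is differentiable, and its gradient $q$ is $1$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.

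Finally, let $z$ be the Euclidean projection of $s$ onto $\Pi$. It maximizes $\langle\cdot,s-z\rangle$ over $\Pi$. The maximizers of $\langle\cdot,v\rangle$ over $\Pi$ depend only on the order and ties among the coordinates of $v$, and the softmax preserves both. Thus $z$ satisfies (2). For $s$ sorted decreasingly, $s-z$ is the non-increasing isotonic regression of $s-w$, which is computable in linear time (Blondel et al., 2020b, Proposition 3). ∎

### B.2 Proof of Theorem 5

Keep $s$, $z$ and $q$ as above. Let $S=S_k(s)$ and $t=T_k(p)-p(S)$, and take $a_i,b_i,d_i$ from Lemma 3.

**Step 1: order.** We claim that
$$
s_a\ge s_b\quad\Longrightarrow\quad q_a\ge q_b\ \text{ and }\ z_a\ge z_b. \tag{5}
$$
By (2), $q_a>q_b$ implies $z_a\ge z_b$, since otherwise exchanging $z_a$ and $z_b$ would increase $\langle z,q\rangle$. Also,
$$
s_a-s_b=\log(q_a/q_b)+z_a-z_b.
$$
So $q_a<q_b$ forces $s_a<s_b$, and $q_a=q_b$ gives $z_a-z_b=s_a-s_b$. This proves (5), which applies to all $a\in S$ and $b\notin S$.

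**Step 2: the entropy term.** Consider a pair $\{a_i,b_i\}$ with $d_i>0$. Conditionally on this pair, $b_i$ has probability at most $1/2$ under $q$, and probability $\frac12+\frac{d_i}{2(p_{a_i}+p_{b_i})}$ under $p$. The pairs are disjoint. The chain rule for relative entropy and Pinsker's inequality therefore give
$$
\mathrm{KL}(p\|q)\ \ge\sum_{i:\,d_i>0}\frac{d_i^2}{2(p_{a_i}+p_{b_i})}\ \ge\ \sum_i\frac{d_i^2}{2d_i+4/k}, \tag{6}
$$
where we used $p_{a_i}+p_{b_i}=d_i+2p_{a_i}\le d_i+2/k$.

**Step 3: the rank term.** Put
$$
W(c)=w_1+\dots+w_c=\sum_{j=1}^{n-1}\frac{\min(c,j)}j.
$$
Then $z(A)\le W(|A|)$ for every set $A$. With $A_v=\{y:p_y>v\}$,
$$
F(p)-\langle z,p\rangle=\int_0^1\big[W(|A_v|)-z(A_v)\big]\,dv,
$$
and the integrand is non-negative.

Let $r(v)$ be the number of indices $i$ with $p_{a_i}\le v<p_{b_i}$. Fix $v$ with $r=r(v)\ge1$, and write
$$
A=A_v,\qquad n_0=|A\cap S|,\qquad n_1=|S\setminus A|,\qquad n_2=|A\setminus S|.
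$$
Then $n_1,n_2\ge r$ and $n_0+n_1=k$. By (5), the average of $z$ on $A\setminus S$ is at most its average on $S\setminus A$. Hence
$$
z(A)\le\frac{n_1\,z(A\cap S)+n_2\,z(A\cup S)}{n_1+n_2}\le\frac{n_1W(n_0)+n_2W(k+n_2)}{n_1+n_2}.
$$
It follows that $W(|A|)-z(A)\ge\sum_{j=1}^{n-1}\tau(j)/j$, where
$$
\tau(j)=\min(n_0+n_2,j)-\frac{n_1\min(n_0,j)+n_2\min(k+n_2,j)}{n_1+n_2}.
$$
The function $\tau$ is a tent with base $[n_0,k+n_2]\subseteq[0,n]$ and height $n_1n_2/(n_1+n_2)$, reached at $n_0+n_2$. Its values at the integers sum to $n_1n_2/2$, and they vanish for $j>k+n_2-1$. Therefore
$$
W(|A|)-z(A)\ge\frac{n_1n_2}{2(k+n_2-1)}\ge\frac{r^2}{2(k+r-1)}\ge\max\Big\{\frac r{2k},\frac{r^2}{4k}\Big\}.
$$
The last step uses $k+r-1\le kr$ and $r\le k$.

The intervals $[p_{a_i},p_{b_i})$ are nested, so $\{v:r(v)\ge i\}$ has length $d_i$. Thus $\int r=t$ and $\int r^2=\sum_i(2i-1)d_i$, which gives
$$
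F(p)-\langle z,p\rangle\ge\max\Big\{\frac t{2k},\ \sum_i\frac{2i-1}{4k}\,d_i\Big\}. \tag{7}
$$
Together with (4), this proves the linear bound.

**Step 4: combining the terms.** For $d\ge0$ and $\vartheta\in[0,1/2]$,
$$
\frac{d^2}{2d+4/k}\ge2\vartheta d-\vartheta^2\Big(2d+\frac4k\Big)\ge\vartheta d-\frac{4\vartheta^2}k.
$$
Let $\theta=\sqrt{t/8}\le1/2$, and apply this inequality to $d_i$ with $\vartheta=\theta_i:=\big(\theta-\frac{2i-1}{4k}\big)_+$. By (4), (6) and (7),
$$
R_{\ell_{\rm hl}}(s,p)\ge\sum_i\Big(\theta_i+\frac{2i-1}{4k}\Big)d_i-\frac4k\sum_i\theta_i^2\ \ge\ \theta t-\frac4k\sum_i\theta_i^2.
$$
The point $\frac{2i-1}{4k}$ is the midpoint of $[\frac{i-1}{2k},\frac i{2k}]$, and $v\mapsto(\theta-v)_+^2$ is convex. So
$$
\frac1{2k}\sum_i\theta_i^2\le\int_0^\infty(\theta-v)_+^2\,dv=\frac{\theta^3}3.
$$
We conclude that $R_{\ell_{\rm hl}}(s,p)\ge\theta t-\frac83\theta^3=t^{3/2}/\sqrt{18}$. The $\mathcal H$-consistency bound follows from Jensen's inequality and $18^{1/3}<3$. ∎

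## Appendix C. Proofs of the lower bounds

### C.1 A packing inequality

We use the notation of Definition 8.

**Lemma 11.** *If a surrogate $\ell$ admits $\psi$, then $Q(\psi)\le8B(\ell)$.*

*Proof.* **Symmetrization.** Let $G(p)$ be the average of $-H_\ell$ over all permutations of the coordinates of $p$. This function is finite, convex and symmetric. Let $\mu_m$ be the uniform distribution on $[m]$. Then $G(\mu_1)-G(\mu_n)=B(\ell)$. If $p$ is supported in $[m]$, averaging it over the permutations of $[m]$ shows that $G(p)\ge G(\mu_m)$. In particular, $G(\mu_m)$ is non-increasing in $m$.

**Two points.** Let $p,p'\in\Delta$ have midpoint $\bar p$, and put
$$
J=\tfrac12\big(T_k(p)+T_k(p')\big)-T_k(\bar p)\ge0.
$$
For every output $u$, we have $\frac12(R_k(u,p)+R_k(u,p'))=J+R_k(u,\bar p)\ge J$. Since $\psi_k$ is convex and non-decreasing,
$$
\sum_y\bar p_y\ell(u,y)-\tfrac12\big(H_\ell(p)+H_\ell(p')\big)=\tfrac12\big(R_\ell(u,p)+R_\ell(u,p')\big)\ge\psi_k(J).
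$$
Take the infimum over $u$. Then average over simultaneous permutations of $p$ and $p'$, which leave $J$ unchanged. This yields
$$
\tfrac12\big(G(p)+G(p')\big)-G(\bar p)\ge\psi_k(J). \tag{8}
$$

**The staircase.** Fix a $K$-packing $(k_i,r_i,t_i)$, and let $M=\min(4K,n)$, so that $2k_i\le M$. Put $\delta_i=2t_i/r_i$. Since $k_i<2K$, we have $\sum_i\delta_ik_i\le1/2$. Define the distribution
$$
p=\eta\,\mathbf 1_{[M]}+\sum_i\delta_i\mathbf 1_{[k_i]},\qquad \eta=\frac{1-\sum_i\delta_ik_i}M\ge\frac1{2M}.
$$
For every $i$,
$$
1-p([k_i])\ge\eta(M-k_i)\ge1/4. \tag{9}
$$
The point $p$ lies in the relative interior of the face of distributions supported in $[M]$. The restriction of $G$ to this face thus has a subgradient $g\in\mathbb R^M$ at $p$. Averaging over the permutations of $[M]$ that fix $p$, we may take $g$ constant on the level sets of $p$. Hence, for some real coefficients,
$$
g=\gamma_0\mathbf 1_{[M]}+\sum_i\gamma_i\mathbf 1_{[k_i]}.
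$$

**Each jump is large.** Fix $i$, and consider the blocks
$$
X=\{k_i-r_i+1,\dots,k_i\},\qquad Y=\{k_i+1,\dots,k_i+r_i\}.
$$
Both lie in $[M]$, because $r_i\le K\le k_i$. For $j\ne i$, disjointness of the windows gives $|k_j-k_i|\ge r_i$. So $[k_j]$ either contains both blocks or misses both. Thus $p$ and $g$ are constant on each block, and they drop by $\delta_i$ and $\gamma_i$, respectively, from $X$ to $Y$.

Let $p'$ be obtained from $p$ by exchanging the two blocks. Then $G(p')=G(p)$ and $p-\bar p=\frac{\delta_i}2(\mathbf 1_X-\mathbf 1_Y)$. Both $p$ and $\bar p$ are non-increasing, so for $k=k_i$ we have $J=r_i\delta_i/2=t_i$. By (8) and the subgradient inequality,
$$
\psi_{k_i}(t_i)\le G(p)-G(\bar p)\le\langle g,p-\bar p\rangle=\gamma_it_i.
$$

**Summing the jumps.** Since $k_i\ge K$, we have $\mu_K([k_i])=1$. By (9),
$$
G(\mu_K)-G(\mu_M)\ge G(\mu_K)-G(p)\ge\langle g,\mu_K-p\rangle
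=\sum_i\gamma_i\big(1-p([k_i])\big)\ge\frac14\sum_i\frac{\psi_{k_i}(t_i)}{t_i}.
$$
Therefore $Q_K(\psi)\le4\big[G(\mu_K)-G(\mu_{\min(4K,n)})\big]$. The sum over $K=1,4,16,\dots$ telescopes to at most $4B(\ell)$, and so does the sum over $K=2,8,32,\dots$. ∎

### C.2 Proof of Theorem 6

Fix $K$ and let $r=\lceil K\sqrt{8t}\,\rceil\in[K]$. Split $O_K$ into residue classes modulo $2r-1$. Within one class, the windows $I(k,r)$ are disjoint.

A class with $m$ elements satisfies $mr\le K$. This is clear for $m\le1$, and for $m\ge2$ it follows from
$$
K\ge(m-1)(2r-1)+1=mr+(m-2)(r-1).
$$
Thus $mt/r\le Kt/r^2\le1/(8K)$, and the triples $(k,r,t)$ of one class form a $K$-packing.

There are at most $2r-1\le1+6K\sqrt t$ classes, and $k\ge K$ on $O_K$. Hence
$$
\sum_{k\in O_K}\frac{\psi_k(t)}{t\,(1+6k\sqrt t)}\le Q_K(\psi).
$$
Sum over $K$ and apply Lemma 11. ∎

### C.3 Proof of Corollary 7

For (a), put $c=6\sqrt t\le3$ and $m=\lfloor n/2\rfloor\ge n/3$. Comparison with an integral gives
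$$
\sum_{k=1}^m\frac1{1+ck}\ge\frac1c\log\Big(1+\frac{cm}{1+c}\Big)\ge\frac{\log(1+n\sqrt t/2)}{6\sqrt t},
$$
and the claim follows from Theorem 6. For (b), apply (a) to $\varphi(t)=(t/C)^{1/\beta}$ at $t=n^{-2}$, using $48/\log(3/2)<120$. For (c), take $\psi_k(t)=t/C_k$ in Theorem 6 and let $t\to0$. ∎

## Appendix D. Proofs of the characterization

### D.1 Proof of Theorem 9

Part (a) is Lemma 11. For (b), write $Q_K=Q_K(\psi)$ and $Q=Q(\psi)$. For $k\in O_K$ and $0<t\le1/8$, put $\lambda(k,t)=\psi_k(t)/t$. The single triple $(k,K,t)$ is a $K$-packing, so
$$
\lambda(k,t)\le Q_K. \tag{10}
$$
If $Q=0$, the zero loss suffices. Assume $Q>0$.

**Step 1: rank weights.** Fix $K$. To each pair $(k,t)$ with $k\in O_K$ and $\lambda(k,t)>0$, assign the weight $\lambda(k,t)$ and the window $I(k,r(k,t))$, where
$$
r(k,t)=\min\Big\{K,\ \Big\lceil\frac{16KQ_K\,t}{\lambda(k,t)}\Big\rceil\Big\}.
$$
We claim that any family of pairs with disjoint windows has total weight at most $Q_K$.

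If some pair has $r=K$, its window contains $O_K$. The family then has one member, and (10) applies. Otherwise, every pair satisfies $t/r\le\lambda/(16KQ_K)$. If the total weight exceeded $Q_K$, then by (10) some subfamily would have total weight in $(Q_K,2Q_K]$. This subfamily would be a $K$-packing of value greater than $Q_K$, a contradiction.

Let $N(j)$ be the supremum of the total weight of families whose windows are disjoint and contained in $[j]$, with $N(0)=0$. Set $\nu^K_j=N(j)-N(j-1)\ge0$ for $j\in[n-1]$. A pair with window $\{j,\dots,j'\}$ can be added to any family contained in $[j-1]$, so $N(j')\ge N(j-1)+\lambda(k,t)$. Consequently,
$$
\sum_j\nu_j^K\le Q_K,\qquad\sum_{j\in I(k,r(k,t))}\nu^K_j\ge\lambda(k,t). \tag{11}
$$

**Step 2: the loss.** Let $\phi_K(x)=Kx^2/(1+Kx)$. On $[0,1]$, this function is strongly convex and satisfies $0\le\phi_K(x)\le x$. Its Bregman divergence is
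$$
D_K(x,x')=\phi_K(x)-\phi_K(x')-\phi_K'(x')(x-x')=\frac{K(x-x')^2}{(1+Kx)(1+Kx')^2}. \tag{12}
$$
Define
$$
\nu=\sum_K\nu^K,\qquad F_\nu(p)=\sum_j\nu_jT_j(p),\qquad\Phi(p)=\sum_KQ_K\sum_y\phi_K(p_y),\qquad\Omega=\Phi+F_\nu.
$$
On $\Delta$, the function $\Omega$ is symmetric and strongly convex, with values in $[0,2Q]$. Let
$$
\ell(s,y)=\max_{q\in\Delta}\big\{\langle s,q\rangle-\Omega(q)\big\}+\Omega(e_y)-s_y.
$$
This loss is non-negative and convex, and it has a Lipschitz gradient. By Fenchel biconjugation, $H_\ell(p)=\Omega(e_1)-\Omega(p)$. Hence $B(\ell)\le2Q$.

**Step 3: the decoder.** Let $q$ be the maximizer for $s$. By first-order optimality, there is $z\in\partial F_\nu(q)$ such that
$$
\langle s-\nabla\Phi(q)-z,\ p-q\rangle\le0\qquad\text{for all }p\in\Delta. \tag{13}
$$
For an ordering $\sigma$ of the labels, let $S_j^\sigma$ be its first $j$ labels, and let $z^\sigma=\sum_j\nu_j\mathbf 1_{S_j^\sigma}$. Near $q$, the function $F_\nu$ is the maximum of $\langle z^\sigma,\cdot\rangle$ over the orderings that sort $q$ decreasingly. So $z=\mathbb E[z^\sigma]$ for a random ordering $\sigma$ that sorts $q$, and $F_\nu(q)=\langle z,q\rangle$.

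The decoder returns $S_k^\sigma$. The law of $\sigma$ depends only on $s$. For a measurable choice, take the law of least Euclidean norm among those satisfying (13).

Write $R_j^\sigma=T_j(p)-p(S_j^\sigma)$. Since $R_\ell(s,p)=\Omega(p)-\Omega(q)-\langle s,p-q\rangle$, inequality (13) gives $R_\ell(s,p)\ge\mathbb E[Z^\sigma]$, where
$$
Z^\sigma=\sum_KQ_K\sum_yD_K(p_y,q_y)+\sum_j\nu_jR_j^\sigma.
$$
By Jensen's inequality, it remains to prove that $Z^\sigma\ge\psi_k(R_k^\sigma/20)$ for every $\sigma$ that sorts $q$.

**Step 4: the bound.** Fix such a $\sigma$ and $k\in O_K$, and put $t=R_k^\sigma/20$. We may assume $\psi_k(t)>0$. Let $\lambda=\lambda(k,t)$ and $r=r(k,t)$. Apply Lemma 3 to $S_k^\sigma$, so that $\sum_id_i=20t$.

*Case I: $\sum_{i\ge r}d_i\ge t$.* Let $j\in I(k,r)$. The sets $S_j^\sigma$ and $S_k^\sigma$ differ in at most $r-1$ labels. So all but at most $r-1$ of the pairs still have $a_i\in S_j^\sigma$ and $b_i\notin S_j^\sigma$. Exchanging these pairs produces another $j$-set. Since the $d_i$ are non-increasing, this shows that $R_j^\sigma\ge\sum_{i\ge r}d_i\ge t$. By (11), $Z^\sigma\ge\lambda t=\psi_k(t)$.

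*Case II: $\sum_{i<r}d_i>19t$.* Here $r\ge2$. Let $\theta$ be the $k$-th largest coordinate of $q$. Then $\theta\le1/k\le1/K$ and $q_{b_i}\le\theta\le q_{a_i}$. Put
$$
\xi_i=(p_{b_i}-\theta)_+,\qquad\xi_i'=(\theta-p_{a_i})_+,\qquad\chi(\xi)=\frac{K\xi^2}{8+4K\xi},
$$
with $\xi_i=\xi_i'=0$ for $i>m$. For $i\le m$, we have $\xi_i+\xi_i'\ge d_i$. The divergence $D_K(x,x')$ decreases as $x'$ moves toward $x$. Moving $x'$ to $\theta$ and using (12) gives
$$
D_K(p_{b_i},q_{b_i})\ge\chi(\xi_i),\qquad D_K(p_{a_i},q_{a_i})\ge\chi(\xi_i'),
$$
each inequality being trivial when its right side is zero.

The function $\chi$ is convex and increasing on $[0,\infty)$. The $2(r-1)$ numbers $\xi_i,\xi_i'$ with $i<r$ sum to at least $19t$. By Jensen's inequality,
$$
Z^\sigma\ge Q_K\cdot2(r-1)\,\chi\Big(\frac{19t}{2(r-1)}\Big)=\frac{361\,KQ_K\,t^2}{16(r-1)+76Kt}.
$$
We have $r-1\le16KQ_Kt/\lambda$, and $Q_K/\lambda\ge1$ by (10). The denominator is therefore at most $332\,KQ_Kt/\lambda$. Hence $Z^\sigma\ge\lambda t=\psi_k(t)$. ∎

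### D.2 Proof of Corollary 10

For (a), let $\psi_k(t)=t/C_k$. A packing uses each $k$ at most once, and the triples $(k,1,1/(8K^2))$, for $k\in O_K$, form a $K$-packing. So $Q=\sum_k1/C_k$. Apply Theorem 9, and multiply the loss of part (b) by $20$.

For (b), let $\psi_k(t)=(t/k^\alpha)^{1/\beta}$. Multiplying the loss of Theorem 9(b) by $20^{1/\beta}$ shows that the least scale is $\Theta(Q)$. It suffices to prove that $Q=\Theta(\sum_KK^\kappa)$.

For the upper bound, put $\zeta=(3-2/\beta)_+\in[0,1]$, so that $\kappa=\zeta-\alpha/\beta$. For $t\in(0,1]$,
$$
t^{1/\beta}\le K^\zeta\,(t/K)^\zeta\,(t^{3/2})^{1-\zeta}\le K^\zeta\big(t/K+t^{3/2}\big).
$$
Thus $\psi_k(t)/t\le K^\kappa(1/K+\sqrt t)$ for $k\in O_K$. A $K$-packing has at most $K$ triples. Its windows are disjoint subsets of $[3K]$, so $\sum_ir_i\le3K$. By the Cauchy–Schwarz inequality,
$$
\sum_i\sqrt{t_i}\le\Big(\sum_ir_i\Big)^{1/2}\Big(\sum_i\frac{t_i}{r_i}\Big)^{1/2}\le1.
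$$
Hence $Q_K\le2K^\kappa$.

For the lower bound, first let $\beta\le2/3$. The single triple $(K,K,1/8)$ has value $8^{1-1/\beta}K^\kappa$. Now let $\beta>2/3$. If $|O_K|=K$, the packing used in (a) has value at least
$$
K\,(8K^2)^{1-1/\beta}\,(2K)^{-\alpha/\beta}=8^{1-1/\beta}\,2^{-\alpha/\beta}\,K^\kappa.
$$
The condition $|O_K|=K$ holds for $K=1$ and for every octave except possibly the last. Omitting an incomplete last octave changes $\sum_KK^\kappa$ by at most a constant factor. ∎
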